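# The Least Volume of a Branching Axon That Reaches All Its Targets at Once

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Grossberg's theorems on Pavlovian learning of spatial patterns assume that a cell's signal reaches all of its targets after the same time lag. This note asks how much axon that takes. Axons are idealized as trees of cylinders with velocity proportional to radius, no least radius, no delay at branch points, and overlaps disregarded. For every finite set of targets in a unit cube, the cube root of the least volume is, in natural units, $\kappa S+O(S^{6/7})$. Here $S$ is computed from the targets by a one-line recursion, and $\kappa$ is an absolute constant. For $N$ cells drawn independently from any density that is positive throughout a compact region, the least volume is asymptotically proportional to the volume of the region times $(\log N)^3$. Unbranched axons need a volume of order $N$. When $S$ is large, nearly minimal arbors can be grown by repeating one motif that does not depend on the targets. Conversely, when the targets fill the cube evenly, all asymptotically minimal arbors obey a time-averaged form of Grossberg's self-similarity rule: along the paths to almost all targets, radius is proportional to the length still to be traveled.

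## 1. INTRODUCTION

This note concerns the anatomy behind Grossberg's theorems on Pavlovian pattern learning [1, 2]. Those theorems allow any finite number of cells and arbitrary axon diameters, but they assume that all the targets of a cell receive its signal together. Grossberg arranges this by making velocity proportional to diameter and diameter proportional to length, a rule that he calls *spatiotemporal self-similarity*. With a separate axon for each of $N$ targets scattered through a fixed region, the rule uses a volume of order $N$.

Two questions arise. What is the least volume that gives equal time lags if the axon may branch? And is self-similarity only a convenient device, or does economy of volume force it? We answer the first question, to leading order, for every arrangement of targets whose cost is large. We answer the second for targets that fill a cube evenly.

## 2. EQUAL TIME LAGS WITH BRANCHING AXONS GIVEN VELOCITY PROPORTIONAL TO DIAMETER

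The networks of ref. 1 have potentials $x_i$, transmitters $z_{ji}$, and positive path weights $\beta_{ji}$, which obey

$$\dot x_i=Ax_i+\sum_k B_k\beta_{ki}z_{ki}+C_i \tag{1}$$

and

$$\dot z_{ji}=D_jz_{ji}+E_j\beta_{ji}^{-1}x_i. \tag{2}$$

The anatomy enters in two ways. The weight $\beta_{ji}$ is proportional to the axon radius at the synaptic knob, and it disappears on passing to the variables $\beta_{ji}z_{ji}$. The signals $B_j$ and $E_j$ carry no index $i$, because the time lags are equal. Thus the learning theorems hold for branching axons of any shape and caliber, provided that spikes invade every branch and arrive together. We use this freedom to minimize volume.

Our idealization is the following. Velocity is proportional to radius, as it approximately is in myelinated fibers [3]. Branches can be arbitrarily thin, branch points cause no delay, and the volumes of the branches are added without regard to overlap.

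Under these assumptions a sheet of cells can be reached with bounded volume, however many cells it contains. A solid region containing $N$ random cells costs order $(\log N)^3$. Connecting each of these cells to all the others therefore costs order $N(\log N)^3$, in place of $N^2$.

The closest work on axons is that of Chklovskii and Stepanyants [4]. They balance volume against delay on a *given* tree, and find Murray's law [5]: cubes of radii add at branch points. Lemma 1 below is their computation in minimax form. Our problem is to choose the tree. Clock trees with equal delays have also been studied at constant velocity, where the least length is known up to constant factors [6].

Lemma 1 leads to Gilbert's cost $\sum \ell_e m_e^\alpha$ for carrying flows $m_e$ along edges of length $\ell_e$ [7], with $\alpha=2/3$. This is the critical exponent in three dimensions. Above it every measure on a cube can be supplied at finite cost [8], and at it Lebesgue measure cannot [9]. Pegon and Petrache [10] obtain sharp asymptotics for a quantization problem above the critical exponent. Balister et al. [11] find the least cost on lattices up to a constant factor. Aldous [12] finds orders of magnitude for planar networks joining all pairs of points, also with variable link speeds, and asks about scale-free structure in his critical case.

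These works treat one prescribed demand. Equal time lags require one tree that serves *every* weighting of the targets. Our estimate for this minimax has a sharp leading constant, and it assumes nothing about where the targets lie. We bound the constant but do not evaluate it. The convergence that we prove is slow, so no numerical prediction for real cell counts is intended.

The proofs borrow the dyadic tree from ref. 8, subadditivity and reconnection along cube faces from the theory of Euclidean functionals [13, 14], random sampling of targets from network design [15], and the landscape function from ref. 16.

## 3. MATHEMATICAL RESULTS

Let $Q_0=[0,1)^3$ contain a source $o$ and a finite nonempty set $K$ of targets. A *skeleton* is a finite rooted tree whose vertices are placed in $\mathbb R^3$, with the root at $o$, one leaf at each target, and no other leaves. Edges are straight segments of lengths $\ell_e\ge0$, and crossings are not junctions. Vertices of degree two allow branches to bend and taper. Write $e\prec y$ if $e$ lies on the path to the target $y$.

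An *arbor* is a skeleton with positive lengths, together with radii $R_e>0$. Signals travel along $e$ with velocity $cR_e$. The arbor is *isochronous* if

$$\sum_{e\prec y}\frac{\ell_e}{cR_e}=\tau\qquad\text{for every }y\in K. \tag{3}$$

The positive numbers $c$ and $\tau$ are fixed. Let $V(K)$ be the infimum of the volume $\pi\sum_e\ell_eR_e^2$ over isochronous arbors, and define $L(K)$ by

$$V(K)=\pi (c\tau)^{-2}L(K)^3. \tag{4}$$

For comparison, straight unbranched axons have volume $\pi(c\tau)^{-2}\sum_y|y-o|^3$.

By a *cube* we mean a half-open dyadic subcube $Q$ of $Q_0$. It has *level* $k$ if its side is $s(Q)=2^{-k}$. Put $d(Q)=0$ if $Q$ contains no target, and $d(Q)=2s(Q)$ if it contains exactly one. Otherwise put

$$d(Q)=s(Q)+\Big[\sum_{Q'}d(Q')^3\Big]^{1/3}, \tag{5}$$

where $Q'$ runs over the eight children of $Q$. The *spread* of $K$ is $S(K)=d(Q_0)$. For example, $S(K)=n+2$ if each cube of level $n$ contains exactly one target. The letter $C$ denotes absolute constants.

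### Theorem 1

The spread determines the least volume to leading order; that is, there is a constant $\kappa$, with $3/14\le\kappa\le\sqrt3/2$, such that for every source and every target set in $Q_0$,

$$|L(K)-\kappa S(K)|\le C\,S(K)^{6/7}. \tag{6}$$

*Corollary 1.* Let $\Omega\subset Q_0$ be compact, with volume $|\Omega|>0$. Let $K_N$ consist of the first $N$ of a sequence of independent points with a common density that is positive almost everywhere on $\Omega$ and zero elsewhere. Then almost surely

$$V(K_N)\sim \pi\kappa^3(c\tau)^{-2}\,|\Omega|\,(\log_8N)^3 . \tag{7}$$

Random targets are asymptotically the most expensive; that is, the supremum of $V(K)$ over all $N$-point subsets of $\Omega$ also obeys (7).

*Corollary 2.* Let $\Sigma\subset Q_0$. The volumes $V(K)$ of its finite subsets are bounded if and only if their spreads are bounded. This happens if $\Sigma$ meets $O(2^{\gamma k})$ cubes of level $k$ for some $\gamma<3$, as a compact smooth surface does.

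The next theorem shows that economy forces self-similarity. Let a signal leave the source at time $0$. Denote by $r_y(t)$ the length that it has still to travel toward $y$ at time $t$, and by $R_y(t)$ the radius of the branch that then carries it.

### Theorem 2

Consider isochronous arbors for target sets $K_N$ with $N\to\infty$ points. Suppose that

(i) the targets fill the cube evenly; that is, for some integers $n\sim\log_8N$, every cube of level $n$ contains $(1+o(1))8^{-n}N$ targets, uniformly over these cubes; and

(ii) the arbors are economical; that is, their volumes are $(1+o(1))V(K_N)$.

Then signals pass through the spatial scales at a constant rate; that is, for each $t\in[0,\tau)$ and $\epsilon>0$, all but $o(N)$ targets satisfy

$$N^{-t/(3\tau)-\epsilon}\le r_y(t)\le N^{-t/(3\tau)+\epsilon}. \tag{8}$$

Consequently radius is proportional to remaining length on the average; that is, for fixed $0\le t_1<t_2<\tau$, all but $o(N)$ targets satisfy

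$$\frac1{t_2-t_1}\int_{t_1}^{t_2}\frac{R_y(t)}{r_y(t)}\,dt=(1+o(1))\frac{\ln N}{3c\tau}. \tag{9}$$

Condition (i) holds for dyadic lattices. By Chernoff's bound, it also holds almost surely for independent uniform points, with $n=\lfloor\log_8(N/\ln^2N)\rfloor$.

In the other direction, one self-similar form serves all target sets of large spread. A *motif of order $j$* is a skeleton from the center of $Q_0$ to the centers of the $8^j$ cubes of level $j$. To *grow* a skeleton from a motif, join $o$ to the center of $Q_0$ and place a scaled copy of the motif in every cube of level $0,j,2j,\dots$. Stop when the leaves are centers of cubes that contain at most one target each. Join those centers to their targets, and delete all edges that lead to no target.

*Proposition 1.* For every $j\ge2$ there is a motif of order $j$ with the following property. For every $o$ and $K$, the skeleton grown from it can be given radii that make it isochronous, with volume at most

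$$\pi(c\tau)^{-2}\big[\kappa S(K)+C\big(S(K)/j+j^6\big)\big]^3. \tag{10}$$

## 4. PROOFS

### Elimination of the radii

Let $\mu$ be a nonnegative measure on the targets of a skeleton $T$, with total mass $|\mu|$. The *flux* through $e$ is $m_e=\mu\{y:e\prec y\}$, and the *cost* is

$$M(T,\mu)=\sum_e\ell_em_e^{2/3}.$$

The cost is increasing and subadditive in $\mu$. It is homogeneous of degree $1$ in lengths and of degree $2/3$ in masses. For any positive numbers $R_e$, Hölder's inequality gives

$$M(T,\mu)\le\Big[\sum_e\ell_eR_e^2\Big]^{1/3}\Big[\sum_y\mu(y)\sum_{e\prec y}\frac{\ell_e}{R_e}\Big]^{2/3}. \tag{11}$$

If every target has positive mass, put $\zeta(y)=\sum_{e\prec y}\ell_em_e^{-1/3}$. Then $\int\zeta\,d\mu=M(T,\mu)$.

*Lemma 1.* Let $\Lambda(T)$ be the maximum of $M(T,\mu)$ over probability measures on $K$. If $T$ has positive lengths, then the least volume of an isochronous arbor on $T$ is $\pi(c\tau)^{-2}\Lambda(T)^3$. Moreover $L(K)=\inf_T\Lambda(T)$, the infimum being over all skeletons.

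*Proof.* The lower bound on the volume follows from (3) and (11).

Let $\mu$ attain the maximum. It gives positive mass to every target, because terminal edges have positive length and $m^{2/3}$ has infinite slope at $0$. The partial derivatives $\frac23\zeta(y)$ are therefore all equal, so $\zeta\equiv\Lambda(T)$. The radii $R_e=\Lambda(T)m_e^{1/3}/(c\tau)$ satisfy (3) and give the stated volume.

Finally, an edge of length zero can be replaced by two short edges. This changes $\Lambda$ by as little as we please. ∎

### Sums over cubes

For a finitely supported measure $\mu$ on $Q_0$, put

$$w(Q)=s(Q)\mu(Q)^{2/3},\qquad S_k(\mu)=\sum_{Q\text{ of level }k}w(Q),\qquad S(\mu)=\sum_{k\ge0}S_k(\mu).$$

Let $U_k$ be the union of the cubes of level $k$ that have positive mass.

Fix $j\ge1$. If $\mu(Q)>0$, let $P$ run over the $8^j$ subcubes that lie $j$ levels below $Q$, and put $u_P=8^j\mu(P)/\mu(Q)$. These numbers have average $1$. The *unevenness* of $Q$ is

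$$\eta(Q)=8^{-j}\sum_P(1-u_P)^+=8^{-j}\sum_P(u_P-1)^+ .$$

Cubes of mass zero are omitted from all sums involving $\eta$.

*Lemma 2.*

(a) $S_k\le|U_k|^{1/3}|\mu|^{2/3}$, with equality if the cubes that make up $U_k$ have equal masses.

(b) $\sum_{Q\text{ of level }k}w(Q)\eta(Q)^2\le9(S_k-S_{k+j})$. In particular, $S_k$ is nonincreasing in $k$.

(c) $S(K)$ is the maximum of $S(\mu)$ over probability measures on $K$. In particular, $S(K)\ge2$.

*Proof.* Part (a) is Hölder's inequality.

For (b), let $\phi(u)=1+\frac23(u-1)-u^{2/3}$. This function is nonnegative for $u\ge0$. It is at least $(1-u)^2/9$ on $[0,1]$, since $\phi(1)=\phi'(1)=0$ and $\phi''\ge2/9$ on $(0,1]$. Because $w(P)=8^{-j}u_P^{2/3}w(Q)$, we have

$$w(Q)-\sum_Pw(P)=w(Q)\,8^{-j}\sum_P\phi(u_P)\ge \tfrac19w(Q)\eta(Q)^2 .$$

Now sum over the cubes of level $k$.

For (c), the maximum of $\sum p_i^{2/3}d_i$ over probability vectors $(p_i)$ is $(\sum d_i^3)^{1/3}$. By induction from the cubes that contain one target, $d(Q)$ is therefore the maximum of $\sum_{Q'\subset Q}w(Q')$ over probability measures on $K\cap Q$. ∎

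The *octree* of $\mu$ is the skeleton grown from the center of $Q_0$ to the support of $\mu$, using the motif of order $1$ that consists of eight straight segments. The edge that ends at the center of $Q$ has length $\frac{\sqrt3}2s(Q)$. A final segment in a cube of side $s$ has length at most $\frac{\sqrt3}{2}(s/2+s/4+\cdots)$. The octree therefore costs at most $\frac{\sqrt3}2\sum_{k\ge1}S_k(\mu)$. We need two cases, both of which follow from Lemma 2(a).

(O1) If $\mu$ is carried by centers of cubes of level $j$, then the octree can be stopped at level $j$, and it costs at most $\frac{\sqrt3}2j|\mu|^{2/3}$.

(O2) If $\mu$ is carried by the boundary of $Q_0$, then the octree costs at most $C|\mu|^{2/3}$. Here points of the upper faces are assigned to the adjacent cubes, and $|U_k|\le6\cdot2^{-k}$.

### The constant

Let $\lambda_j$ be the uniform probability measure on the centers of level $j$. Let $g_j$ be the infimum of $M(T,\lambda_j)$ over motifs of order $j$. Attaching a scaled motif of order $j$ to each leaf of a motif of order $i$ shows that $g_{i+j}\le g_i+g_j$. We may therefore define

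$$\kappa=\lim_{j\to\infty} g_j/j=\inf_j g_j/j .$$

*Lemma 3.* $3/14\le\kappa\le g_j/j\le\sqrt3/2$.

*Proof.* The upper bound is (O1).

Let $T$ be a motif of order $n$, and let $1\le k\le n$. The centers of level $n$ split into $8^{n-k}$ grids, each with $8^k$ points at spacing $2^{-k}$. The union of the paths to one grid is connected. It therefore has length at least $2^{-k-1}$ in each of $8^k$ disjoint open balls of that radius.

If the grid is chosen at random, the edge $e$ is used with probability at most $\min(1,8^km_e)$. Hence

$$\sum_e\ell_e\min(4^{-k},2^km_e)\ge\tfrac12 .$$

For $m>0$, let $\theta$ be the number of the form $2^km^{1/3}$, $k\in\mathbb Z$, that lies in $(\frac12,1]$. Then

$$\sum_{k\in\mathbb Z}\min(4^{-k},2^km)=\Big(2\theta+\frac1{3\theta^2}\Big)m^{2/3}\le\tfrac73m^{2/3}.$$

Summing over $k=1,\dots,n$ gives $M(T,\lambda_n)\ge3n/14$. ∎

### The lower bound

The next lemma is the main estimate. It bounds the cost of a skeleton from below, and it also identifies the range of fluxes in which that cost is paid.

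*Lemma 4.* Let $T$ be a skeleton, let $|\mu|\le1$, and let $j\ge2$. Let $\mathcal F$ be a family of cubes. Let $H$ be an interval that contains $[8^{-j}\mu(Q),\mu(Q)]$ for every $Q\in\mathcal F$ of positive mass. Then

$$\frac{g_j}{j}\sum_{Q\in\mathcal F}w(Q)\le\sum_{e:\,m_e\in H}\ell_em_e^{2/3}+C\Big[\frac{M(T,\mu)+S(\mu)}{j}+j^4\Big]. \tag{12}$$

*Proof.* Call $Q$ *good* if $\mu(Q)>0$, $o\notin Q$, and $\eta(Q)\le j^{-3/2}$. The sum of $w(Q)$ over the cubes that contain $o$ is at most $2$. By Lemma 2(a,b), $\sum_Qw(Q)\eta(Q)^2\le9j$. Thus the sum of $w(Q)$ over all cubes that are not good is at most $9j^4+2$.

*Step 1: a good cube yields a motif.* Let $Q$ be good. Put $b=\mu(Q)$, $a=8^{-j}b$, and

$$\psi_Q(m)=\min\{a^{-1/3}m,\ m^{2/3},\ b^{2/3}\}.$$

We claim that

$$(g_j-C)\,w(Q)\le\int_{T\cap Q}\psi_Q(m)\,d\ell . \tag{13}$$

The integral is taken along the parts of edges that lie in $Q$, and $m$ is their flux.

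Select each of the $8^j$ subcubes $P$ with probability $\min(u_P,1)$. In each selected $P$, choose a target $y_P$ with law $\mu|_P/\mu(P)$, and give it mass $a$. Let $\tilde m_e$ be the flux of this random measure. Since $\mu(P)=au_P$, we have $\mathbb E\tilde m_e\le m_e$. Also $\tilde m_e$ either vanishes or lies in $[a,b]$. These facts and Jensen's inequality give

$$\mathbb E\,\tilde m_e^{2/3}\le\psi_Q(m_e).$$

We now build a skeleton from the center of $Q$ to the centers of all the cubes $P$, each with mass $a$. It has four parts.

1. For each selected $P$, keep the part of the path to $y_P$ that follows its last visit to $\partial Q$. Such a visit exists because $o\notin Q$. Two of these pieces that share a point of $T$ inside $Q$ coincide from there back to $\partial Q$. So the pieces form a forest with roots on $\partial Q$, which costs at most $\int_{T\cap Q}\tilde m^{2/3}d\ell$.
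2. Join the center of $Q$ to these roots by an octree. By (O2) and scaling, this costs at most $Cw(Q)$.
3. Join each $y_P$ to the center of $P$. This costs at most $8^j\cdot\frac{\sqrt3}{2}2^{-j}s(Q)\,a^{2/3}=\frac{\sqrt3}2w(Q)$.
4. Join the center of $Q$ to the centers of the unselected cubes by a separate octree. If they form a fraction $p$ of all the $P$, then by (O1) this costs at most $jp^{2/3}w(Q)$. Since $\mathbb Ep=\eta(Q)\le j^{-3/2}$, the expected cost is at most $w(Q)$.

The result is a scaled motif of order $j$, so it costs at least $g_jw(Q)$. Taking expectations proves (13).

*Step 2: no point of $T$ is counted much more than $j$ times.* Fix a point of $T$ with flux $m>0$. The good cubes that contain it are nested. Each child of a good cube $Q$ has mass at most $(\frac18+\eta(Q))\mu(Q)$. Thus each of these nested cubes has at most $\rho$ times the mass of the preceding one, where $\rho=\frac18+j^{-3/2}<\frac12$.

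The cubes with $b<m$ contribute at most $\sum b^{2/3}\le Cm^{2/3}$ to $\sum_Q\psi_Q(m)$. Those with $a>m$ contribute at most $\sum a^{-1/3}m\le Cm^{2/3}$. The others have $m\le b\le8^jm$. Their number is at most

$$1+\frac{j\ln8}{\ln(1/\rho)}\le j+C,$$

and each contributes at most $m^{2/3}$. If one of them belongs to $\mathcal F$, then $m\in H$.

Summing (13) over the good cubes of $\mathcal F$ now gives

$$(g_j-C)\sum_{Q\in\mathcal F\text{ good}}w(Q)\le j\sum_{m_e\in H}\ell_em_e^{2/3}+CM(T,\mu).$$

Divide by $j$, and restore the other cubes using $g_j/j\le1$. ∎

Take $\mathcal F$ to be all cubes and $H=(0,\infty)$. There are two consequences. First,

$$M(T,\mu)\ge\kappa S(\mu)-C\big[S(\mu)/j+j^4\big]. \tag{14}$$

This is trivial if $M(T,\mu)>S(\mu)$, and otherwise it follows from (12).

Second, apply (12) to $\mu=\lambda_n$, for which $S(\mu)=n+2$, and to a motif of cost at most $g_n+1$. Divide by $n$ and let $n\to\infty$ with $j$ fixed. This gives

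$$g_j\le\kappa j+C. \tag{15}$$

### Proof of Proposition 1

We first find a motif $T_j$ that is nearly optimal for equal masses and is not too costly for any others. Precisely, we require

$$M(T_j,\lambda_j)\le\kappa j+C,\qquad M(T_j,\nu)\le Cj^2|\nu|^{2/3} \tag{16}$$

for every measure $\nu$ on its leaves.

By (15), some motif $T$ has $M(T,\lambda_j)\le\kappa j+C$. Let $m_e$ and $\zeta$ refer to $T$ and $\lambda_j$. By Markov's inequality, the leaves with $\zeta>j^{5/2}$ have $\lambda_j$-mass at most $Cj^{-3/2}$. Remove these leaves, together with the edges that lead only to them, and reach them by a separate octree. Call the result $T_j$.

By (O1), the new octree costs at most $C$ for $\lambda_j$, and at most $j|\nu|^{2/3}$ for any $\nu$. On the retained part of $T$, use (11) with $R_e=m_e^{1/3}$. The cost of this part for $\nu$ is at most $(Cj)^{1/3}(j^{5/2}|\nu|)^{2/3}$. This proves (16).

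Let $T^*$ be grown from $T_j$, and let $\mu$ be any probability measure on $K$. The leaves of the copy of $T_j$ in a cube $Q$ carry the masses

$$\mu(P)\le8^{-j}\mu(Q)\,[1+(u_P-1)^+].$$

By subadditivity and (16), this copy costs at most

$$w(Q)\big[\kappa j+C+Cj^2\eta(Q)^{2/3}\big].$$

Let $\sum'$ denote summation over cubes whose level is a multiple of $j$, and write $S=S(\mu)$. Lemma 2(a,b) gives

$$\sum{}'\,w(Q)\le1+S/j,\qquad \sum{}'\,w(Q)\eta(Q)^2\le9 .$$

By Hölder's inequality, $\sum'w(Q)\eta(Q)^{2/3}\le C(1+S/j)^{2/3}$. The segment from $o$ and the final segments together cost at most $\sqrt3$. Since $j^2(S/j)^{2/3}\le S/j+j^6$, we obtain

$$M(T^*,\mu)\le\kappa S(\mu)+C\big[S(\mu)/j+j^6\big]. \tag{17}$$

The skeleton $T^*$ does not depend on $\mu$. Maximize over $\mu$, remove edges of length zero as in Lemma 1 at a cost of at most $1$, and apply Lemmas 1 and 2(c). ∎

### Proof of Theorem 1

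Take $j=\lceil S(K)^{1/7}\rceil$, which is at least $2$. Proposition 1 gives the upper bound in (6). For the lower bound, choose $\mu$ with $S(\mu)=S(K)$, apply (14) to every skeleton, and use Lemma 1. Lemma 3 gives the bounds on $\kappa$. ∎

### Proof of the corollaries

Let $K\subset\Omega$ have $N$ points. For any probability measure on $K$, the volume $|U_k|$ is at most $8^{-k}N$. It is also at most the total volume of the cubes of level $k$ that meet $\Omega$, which tends to $|\Omega|$ by compactness. Lemma 2 therefore gives, uniformly in $K$,

$$S(K)\le(|\Omega|^{1/3}+o(1))\log_8N.$$

For the reverse inequality, give equal masses to the occupied cubes of level $n$. Lemma 2 then yields $S(K)\ge(n+1)|U_n|^{1/3}$.

Apply this to $K_N$ with $n=\lfloor\log_8(N/\ln^2N)\rfloor$, and let $f$ be the density. By Lebesgue's differentiation theorem, for almost every $y\in\Omega$ and all large $N$, the cube of level $n$ that contains $y$ has probability at least $8^{-n}f(y)/2$. It is therefore empty with probability at most $\exp(-\frac12f(y)\ln^2N)$, which is summable in $N$. The Borel–Cantelli lemma, Fubini's theorem, and Fatou's lemma give $\liminf|U_n|\ge|\Omega|$ almost surely. Corollary 1 now follows from (4) and (6).

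Corollary 2 follows from (6) and Lemma 2(a,c), since the bound $|U_k|=O(2^{(\gamma-3)k})$ makes $\sum_k|U_k|^{1/3}$ bounded. ∎

### Proof of Theorem 2

Let $T$ be the skeleton of the arbor, let $\mu$ be the uniform probability measure on $K_N$, and put $M=M(T,\mu)$. By (i), $\mu(Q)=(1+o(1))8^{-k}$ uniformly over cubes of level $k\le n$. With Lemma 2, this shows that $S(\mu)$ and $S(K_N)$ are both $n+o(n)$.

Take $j=\lceil n^{1/7}\rceil$. The error terms in (12) and (14) are then $o(n)$, uniformly over all measures $\nu\le\mu$. In particular $M\ge\kappa n-o(n)$.

*Step 1: flux determines radius.* Put $\hat R_e=R_e\,c\tau/(\kappa n)$. By (3), condition (ii), and Theorem 1,

$$\sum_{e\prec y}\frac{\ell_e}{\hat R_e}=\kappa n\quad\text{for all }y,\qquad\sum_e\ell_e\hat R_e^2=\kappa n+o(n).$$

Let $\xi_e=m_e^{1/3}/\hat R_e$ and $\chi(\xi)=\frac13\xi^{-2}+\frac23\xi-1$. Then $\chi\ge0$, and

$$\sum_e\ell_em_e^{2/3}\chi(\xi_e)=\frac13\sum_e\ell_e\hat R_e^2+\frac23\sum_e\frac{\ell_em_e}{\hat R_e}-M=\kappa n-M+o(n).$$

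Hence $M=\kappa n+o(n)$, and the left side is $o(n)$.

The function $\chi$ vanishes only at $1$, tends to infinity at $0$, and grows linearly at infinity. For each $\delta>0$ there is therefore a constant $C_\delta$ such that $|\xi-1|\le\delta+C_\delta\chi(\xi)$. It follows that

$$\sum_e\ell_e\,\big|m_e/\hat R_e-m_e^{2/3}\big|=o(n). \tag{18}$$

*Step 2: flux determines time.* Fix $v\in(0,1)$ and put $h=8^{-vn}$. Call an edge *light* if $m_e\le h$, and *heavy* otherwise. On every path the heavy edges come first. Let $\sigma(y)$ be the sum of $\ell_e/\hat R_e$ over the light edges $e\prec y$. Thus $\sigma(y)/(\kappa n)$ is the fraction of the time lag that is spent on light edges. We show that it tends to $1-v$ in $\mu$-probability.

Let $Y=\{y:\sigma(y)<(1-v)\kappa n\}$ and $\nu=\mu|_Y$. Two targets that share a light edge share all their heavy edges, so by isochrony they have the same $\sigma$. The $\nu$-flux of a light edge is therefore either $0$ or $m_e$.

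Apply Lemma 4 to $\nu$, to the cubes of levels $vn+\log_8(2n)\le k\le n$, and to $H=(0,h/n]$. Each of these levels contributes at least $(1-o(1))\mu(Y)$ to the sum on the left of (12), because $2^{-k}\nu(Q)^{2/3}\ge(1-o(1))\nu(Q)$. On the right, the heavy edges with $\nu$-flux in $H$ contribute at most $n^{-2/3}M=o(n)$. By (18), the light edges contribute at most $\int_Y\sigma\,d\mu+o(n)$. Therefore

$$\int\big[(1-v)\kappa n-\sigma\big]^+d\mu=o(n).$$

Next apply Lemma 4 to $\mu$, to the cubes of levels $k\le vn-j-1$, and to $H=(h,\infty)$. It shows that the heavy edges cost at least $v\kappa n-o(n)$. Since $M=\kappa n+o(n)$, (18) gives

$$\int\sigma\,d\mu\le(1-v)\kappa n+o(n).$$

The last two estimates imply $\int|\sigma-(1-v)\kappa n|\,d\mu=o(n)$, as required.

*Step 3: flux determines remaining length.* Put $u=t/\tau$, and take $\epsilon>0$ with $u+2\epsilon<1$. Let $m$ be the flux of the edge that carries the signal toward $y$ at time $t$. At a vertex, use the outgoing edge. By Step 2 with $v=u\pm\epsilon$, all but $o(N)$ targets satisfy

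$$8^{-(u+\epsilon)n}<m\le8^{-(u-\epsilon)n}. \tag{19}$$

The upper bound is trivial if $u\le\epsilon$.

Flux does not increase along a path, so $r_y(t)\le m^{1/3}\zeta(y)$. The mean of $\zeta$ is $M=O(n)$. Hence $r_y(t)\le n^22^{-(u-\epsilon)n}$ for all but $o(N)$ targets.

Distinct edges that carry signals at time $t$ lead to disjoint sets of targets. The signals that satisfy (19) therefore occupy at most $8^{(u+\epsilon)n}$ points. By (i), a ball of radius $2^{-(u+2\epsilon)n}$ has mass at most $C8^{-(u+2\epsilon)n}$. The balls of this radius about those points thus have total mass at most $C8^{-\epsilon n}$. Hence $r_y(t)\ge2^{-(u+2\epsilon)n}$ for all but $o(N)$ targets.

Since $2^n=N^{1/3+o(1)}$ and $\epsilon$ is arbitrary, this proves (8). Finally $\dot r_y=-cR_y$, so the integral in (9) equals $c^{-1}\ln[r_y(t_1)/r_y(t_2)]$. Thus (9) follows from (8). ∎
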